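# Sharp Thresholds for the Relative Density of the $r$-Factor Proximity Catch Digraph Under Distance-Based Segregation and Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximity catch digraphs provide tests of whether one class of points avoids another class (segregation) or gathers near it (association). In the plane, the relative density of the $r$-factor digraph is known to be consistent for every finite $r\ge1$ against two families of alternatives defined through barycentric coordinates. We determine how far this extends to densities that are monotone in the Euclidean distance to the nearest reference point.

For one triangle the threshold is $r_0=\sqrt{8+\sqrt{42}}\approx3.805$. For each smaller $r$ there is a triangle in which some segregation alternative is declared association with probability tending to one, and vice versa. For finite $r\ge r_0$ the test is consistent in every triangle against all sufficiently weak alternatives of any given profile.

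For one $d$-dimensional simplex the threshold is $(2+o(1))\,d^2/\log d$. Above it the test is consistent against segregation of any strength, but under the null hypothesis the digraph is complete with high probability unless the sample size is at least $d^{(2-o(1))d}$. Furthermore, any geometry invariant $U$-statistic whose local drift has the correct sign in every simplex has Pitman efficacy at most $4(d+1)2^{-d}$ against perturbations bounded by one. With several triangles, no $r$ works for all reference sets.

## 1 Introduction

Proximity catch digraphs describe the position of one class of points, $\mathcal X$, relative to a reference class, $\mathcal Y$. They grew out of the class cover catch digraphs of Priebe, DeVinney and Marchette (2001), whose proximity regions are Euclidean balls. Ceyhan and Priebe (2005) replaced the balls by triangles inside the Delaunay triangulation of $\mathcal Y$. The resulting $r$-factor digraph is geometry invariant: for uniform data in a triangle, its law does not depend on the shape of the triangle.

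Ceyhan, Priebe and Wierman (2006), henceforth CPW, used the relative density of this digraph to test for segregation and association. They showed consistency for every $r\in[1,\infty)$ and found that the Pitman efficacy against association is largest at $r\approx1.006$. Ceyhan (2010) later recommended values between about $1.5$ and $3$ on the basis of simulations.

The alternatives of CPW are defined in the equilateral triangle and carried to other triangles by affine maps. The later work known to us, including Ceyhan (2009, 2010), keeps this convention. However, attraction and repulsion usually act through distance. Intensities that are monotone in the distance to a source are the standard model in related problems (Stone, 1988; Diggle, 1990). We know of no analysis of the relative density under such alternatives.

In this article, we show that the consistency theorem of CPW extends to these alternatives only for large $r$. For smaller $r$ the test can reach the opposite conclusion from the true one. The alternatives are defined in Section 2.3. The exact threshold for one triangle is found in Section 3.1, and the asymptotic threshold for one simplex in Section 3.2. Section 3.3 bounds the efficacy that remains, both for the $r$-factor family and for other geometry invariant statistics. Section 4 treats several triangles.

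The negative results use fixed alternatives. The positive results concern weak alternatives, except for segregation in Theorem 2. Apart from the planar null formulas of CPW, the main outside tool is a dilation inequality of Lovász and Simonovits (1993).

## 2 Preliminaries

### 2.1 $r$-Factor Proximity Maps

Let $d\ge2$ and $m=d+1$. Let $\mathcal Y=\{y_0,\dots,y_d\}\subset\mathbb R^d$ be affinely independent, with convex hull $T$. We write $|E|$ for the fraction of $T$ occupied by $E$, and $\int$ for integration against the uniform distribution on $T$. Densities are taken with respect to this distribution.

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates, and put
$$t_i=1-\lambda_i,\qquad u_i=t_i^d,\qquad t=\min_i t_i .$$
The vertex region $R(y_i)$ is the set where $t_i=t$. For $r\in[1,\infty)$ and $x\in R(y_i)$, the proximity region is
$$N^r(x)=\{z\in T: t_i(z)\le r\,t_i(x)\}.$$

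For each $i$, a uniform point $Z$ of $T$ can be written as
$$Z=y_i+t_i\,(P_i-y_i).\tag{1}$$
Here $P_i$ is uniform on the facet opposite $y_i$, and $u_i$ is uniform on $[0,1]$ and independent of $P_i$. We put $\ell_i=\|P_i-y_i\|$.

### 2.2 Relative Density

Let $X_1,\dots,X_n$ be iid with density $f$. The digraph has an arc from $X_j$ to $X_k$, $j\ne k$, when $X_k\in N^r(X_j)$. The relative density $\rho_n(r)$ is the number of arcs divided by $n(n-1)$. It is a $U$-statistic with variance $O(1/n)$ and mean
$$\mu_f(r)=P\bigl(X_2\in N^r(X_1)\bigr).$$
We write $\mu(r)$ when $f=1$.

The expected total degree of a point $x$ is proportional to
$$g_r(x)=|N^r(x)|+|\{z:x\in N^r(z)\}|=\min(1,r^dt^d)+\sum_iV(t_i/r),\tag{2}$$
where $V(v)=|R(y_0)\cap\{t_0\ge v\}|$. The function $g_r$ is continuous, is nondecreasing in $r$, and has integral $2\mu(r)$. Since $\mu_f(r)$ is a quadratic form in $f$, a density $f=1+\varphi$ satisfies
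$$\Bigl|\mu_f(r)-\mu(r)-\int\varphi\,g_r\Bigr|\le\Bigl(\int|\varphi|\Bigr)^2.\tag{3}$$

Suppose $r\ge2$. Then $t_i(z)>r\,t_i(x)$ forces $t_i(x)<1/2$, so $x\in R(y_i)$. Therefore
$$\mathbf I\{z\notin N^r(x)\}=\sum_i\mathbf I\{t_i(z)>r\,t_i(x)\}.\tag{4}$$
It follows that $\mu(r)=1-m/(2r^d)$ and
$$\Lambda:=r^d\bigl(2\mu(r)-g_r\bigr)=\sum_i\Bigl[r^d(1-r^du_i)_+-(1-u_i)\Bigr].\tag{5}$$

### 2.3 Null and Alternative Hypotheses

The null hypothesis is $f=1$. Let $D(x)=\min_i\|x-y_i\|$. A *segregation alternative* is a bounded density, not a.e. constant, that is a nondecreasing function of $D$. An *association alternative* is defined in the same way with a nonincreasing function. Put
$$S_\epsilon=\{D>\epsilon\},\qquad A_\epsilon=T\setminus S_\epsilon,\qquad s=|S_\epsilon|,\qquad h=1-s .$$
The uniform distributions on $S_\epsilon$ and $A_\epsilon$ are the Euclidean counterparts of the alternatives of CPW.

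The test declares segregation when $\rho_n(r)>\mu(r)+c/\sqrt n$ and association when $\rho_n(r)<\mu(r)-c/\sqrt n$, for a constant $c>0$. It is thus consistent against a segregation alternative if $\mu_f(r)>\mu(r)$, and against an association alternative if $\mu_f(r)<\mu(r)$. If the opposite strict inequality holds, we say that the test *misreads* $f$. In that case it declares the wrong pattern with probability tending to one.

**Definition:** The *drift* at distance $\epsilon$ is
$$\Delta(\epsilon)=\int_{S_\epsilon}\bigl(g_r-2\mu(r)\bigr).$$
The factor $r$ is *safe* for $T$ if $\Delta(\epsilon)>0$ for all $\epsilon\in(0,\max D)$. It *reverses* $T$ if $\Delta(\epsilon)<0$ for some $\epsilon$.

**Lemma 1:**

(a) Suppose $r$ is safe for $T$. Let the profile $\psi$ be bounded and nondecreasing, with $\psi(D)$ not a.e. constant, and put $f_\theta=1+\theta\bigl(\psi(D)-\int\psi(D)\bigr)$. There is $\theta_0>0$, depending on $T$, $r$ and $\psi$, such that the test is consistent against $f_\theta$ for $0<|\theta|<\theta_0$.

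(b) If $r$ reverses $T$, the test misreads some segregation alternative and some association alternative.

(c) If $g_r<2\mu(r)$ at every maximizer of $D$, then $r$ reverses $T$. Moreover, the test misreads the uniform distribution on $A_\epsilon$ for all $\epsilon<\max D$ sufficiently close to $\max D$.

**Proof:** The level sets of $D$ are null. Hence $\psi(D)$ equals a constant plus $\int\mathbf I_{S_\epsilon}\,d\psi(\epsilon)$ almost everywhere, and $d\psi$ gives positive mass to $(0,\max D)$. By (3),
$$\mu_{f_\theta}(r)-\mu(r)=\theta\int\Delta(\epsilon)\,d\psi(\epsilon)+O(\theta^2).$$
This proves (a). Taking $\psi=\mathbf I_{(\epsilon,\infty)}$ proves (b).

In (c), continuity gives $c>0$ such that $\Delta(\epsilon)\le-cs$ for $\epsilon$ near $\max D$. For $f=\mathbf I_{A_\epsilon}/h$, (3) gives $\mu_f(r)-\mu(r)\ge cs-4s^2$. This is positive when $s$ is small. $\blacksquare$

## 3 The Test and Analysis

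### 3.1 Consistency in One Triangle

**Theorem 1:** Let $d=2$ and $r_0=\sqrt{8+\sqrt{42}}$.

(i) Each $r\in[1,r_0)$ reverses every isosceles triangle whose apex angle is sufficiently close to $\pi$.

(ii) Each $r\in[r_0,\infty)$ is safe for every triangle.

**Proof:** Part (ii) is proved in Appendix 1.

For (i), take an obtuse isosceles triangle with base angle $\beta$. The perpendicular bisectors of its legs cut it into three convex cells. On each cell $D^2$ is strictly convex, so it is maximal only at vertices of the cell. Comparing these vertices shows that the maximizers of $D$ are the two points where the bisectors meet the base. Up to order, both have
$$(t_0,t_1,t_2)=(\tau,1-\tau,1),\qquad \tau=\frac1{4\cos^2\beta}.$$
As $\beta\to0$ we have $\tau\to1/4$. By Lemma 1(c) and continuity, it suffices to show that $g_r<2\mu(r)$ at the point $(1/4,3/4,1)$. All values of $g_r$ below are taken at this point.

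For $2\le r\le4$, (5) gives
$$\Lambda=r^2\Bigl(1-\frac{r^2}{16}\Bigr)-\frac{11}8=-\frac{r^4-16r^2+22}{16}.$$
This is positive exactly when $r<r_0$.

For $r<2$ we use (2). In the plane,
$$V(v)=\tfrac13-v^2\ \ (v\le\tfrac12),\qquad V(v)=3(\tfrac23-v)_+^2\ \ (v\ge\tfrac12).$$
By Theorem 2 of CPW, $\mu(r)=37r^2/216$ on $[1,3/2]$ and $\mu(r)=-r^2/8+4-8/r+9/(2r^2)$ on $[3/2,2]$.

Let $r\le3/2$ and $w=r^2-1$. Then $V(1/r)=0$ and $V(3/(4r))\le(\frac13-\frac3{8r})_+\le w/6$. Hence
$$g_r\le\frac13+\frac{r^2-r^{-2}}{16}+\frac w6\le\frac13+\frac{7w}{24}<\frac{37}{108}(1+w)=2\mu(r).$$
On $[3/2,2]$ both sides are nondecreasing in $r$, and
$$g_{5/3}<0.63<0.77<2\mu(3/2),\qquad g_2=\tfrac{27}{32}<0.94<2\mu(5/3).\qquad\blacksquare$$

**Remark:** The triangles need not be extreme. At the maximizers, $\Lambda=3-2\tau-14\tau^2$ when $r=2$, and $\Lambda\ge8-2\tau-79\tau^2$ when $r=3$. So $r=2$ reverses every isosceles triangle with apex angle at least $106^\circ$, and $r=3$ does so from $130^\circ$.

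For $2\le r<3$ and small $\beta$, the uniform distribution on $S_\epsilon$ is misread as well. When $\epsilon$ is near $\max D$, it consists of two small clusters of equal mass. There are no arcs between the clusters, because $r\tau<1-\tau$. Thus $\mu_f(r)\le1/2<\mu(r)$.

### 3.2 Consistency in Higher Dimensions

**Theorem 2:** Fix $\delta\in(0,1)$. The following hold for all sufficiently large $d$.

(i) Every $r$ with $1\le r\le(2-\delta)\,d^2/\log d$ reverses some $d$-simplex.

(ii) Every finite $r\ge(2+\delta)\,d^2/\log d$ is safe for every $d$-simplex, and the test is then consistent against every segregation alternative.

Moreover, there is an absolute constant $C$ such that the conclusion of (ii) holds for all $d\ge2$ and all finite $r\ge Cd^2$.

The proof is given in Appendix 2. In the main example for (i), one vertex lies far from the others. Balls around the other vertices cover all but $o(1/d)$ of the simplex. The uncovered part contains most of the small corner at the far vertex, and points in that corner have few arcs.

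Factors of this size leave the digraph almost no information. An arc can be missing only if some sample point has $t<1/r$. So if $f\le B$, the digraph is complete with probability at least $1-nBm\,r^{-d}$. Suppose $r$ is safe for all $d$-simplices and $B$ is fixed. Then no test based on the digraph can separate $f$ from the null hypothesis unless $n\ge d^{(2-o(1))d}$.

### 3.3 Pitman Asymptotic Efficacy

Let $\mathrm{PAE}^A(r)$ be the planar Pitman efficacy of CPW against their own association alternative. They found that $\sup_r\mathrm{PAE}^A(r)\approx10399.8$.

**Corollary 1:** If $r$ reverses no triangle, then $\mathrm{PAE}^A(r)<123$.

**Proof:** By Theorem 1, $r\ge r_0$. The association alternative of CPW removes a fraction $12\epsilon^2$ of the area around the centroid. At the centroid, $g_r-2\mu(r)=5/(3r^2)$ by (5). So by (3), the second derivative of the mean at $\epsilon=0$ is $-40/r^2$.

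For $r\ge2$, their Theorem 2 gives the asymptotic variance $(15r^4-11r^2-48r+25)/(15r^6)$. Therefore
$$\mathrm{PAE}^A(r)=\frac{24000}{15r^2-11-48/r+25/r^2}.$$
This is decreasing for $r\ge2$ and equals $122.87\ldots$ at $r_0$. $\blacksquare$

One might hope to avoid the loss with a different proximity map. Consider any nondegenerate $U$-statistic that depends only on the barycentric coordinates of the sample, with large values indicating segregation. Let $g$ be its centered Hoeffding projection, scaled by the order of the kernel (Hoeffding, 1948). Its Pitman efficacy along the densities $1+\theta\varphi$ is $(\int\varphi g)^2/\int g^2$. As in Lemma 1(b), it misreads some alternative unless $\int_{S_\epsilon}g\ge0$ for every $\epsilon$.

**Theorem 3:** Let $g$ be a square integrable function of the barycentric coordinates with $\int g=0$. Suppose that $\int_{S_\epsilon}g\ge0$ for every $d$-simplex and every $\epsilon$. Then $g\ge0$ almost everywhere on $\{\max_i\lambda_i<1/2\}$. Consequently, whenever $|\varphi|\le1$,
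$$\Bigl(\int\varphi g\Bigr)^2\le4(d+1)\,2^{-d}\int g^2 .$$

**Proof:** Let $\lambda^*$ be a Lebesgue point of $g$ with all coordinates in $(0,1/2)$. We construct a simplex whose circumcenter has barycentric coordinates $\lambda^*$.

Each $\lambda_i^*$ is less than the sum of the others, so there is a strictly convex planar polygon with these side lengths. Triangulate it by the diagonals from one vertex, and fold each successive triangle into a new dimension. This gives a closed polygon in $\mathbb R^d$ with the same side lengths and affinely independent vertices. Up to scale, the only linear relation among its side vectors $e_0,\dots,e_d$ is $\sum e_i=0$. Hence the unit vectors $y_i=e_i/\lambda_i^*$ are affinely independent, and $\sum\lambda_i^*y_i=0$.

For $x$ in this simplex,
$$D(x)^2=1+\|x\|^2-2\max_i\langle x,y_i\rangle .$$
The maximum is at least $\sum_i\lambda_i(x)\langle x,y_i\rangle=\|x\|^2$. It is also at least $c\|x\|$ for some $c>0$, because the origin is an interior point. Therefore
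$$1-\|x\|\le D(x)\le(1-c\|x\|)^{1/2}.$$
For small $v$, the set $S_{1-v}$ thus lies between the balls of radii $v$ and $2v/c$ about the origin. The averages of $g$ over these sets are nonnegative and converge to $g(\lambda^*)$. So $g(\lambda^*)\ge0$.

The negative part $g_-$ is therefore supported on $\{\max_i\lambda_i\ge1/2\}$, which has measure $m2^{-d}$. Since $\int g=0$,
$$\Bigl|\int\varphi g\Bigr|\le2\int g_-\le2\Bigl(m2^{-d}\int g^2\Bigr)^{1/2}.\qquad\blacksquare$$

This loss is caused by geometry invariance. Choose $\epsilon$ with $|S_\epsilon|=1/2$ and count the sample points in $S_\epsilon$. This statistic never misreads an alternative, and its efficacy along $\varphi=2\mathbf I_{S_\epsilon}-1$ equals $1$ in every simplex.

## 4 Multiple Triangle Case

Let $\mathcal Y$ be a finite planar set with Delaunay triangles $T_1,\dots,T_J$, which occupy fractions $w_1,\dots,w_J$ of the convex hull. Arcs are formed within each triangle. Integrals now refer to the uniform distribution on the hull, and $D$ is the distance to all of $\mathcal Y$.

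CPW consider two statistics. The first is the relative density, whose null mean is $\mu(r)\sum w_j^2$. For it, (3) holds with $g_r$ replaced by the function equal to $w_jg_r$ on $T_j$.

The second is the adjusted density, which divides the number of arcs by $\sum n_j(n_j-1)$, where $n_j$ is the number of sample points in $T_j$. It converges to $\sum p_j^2\mu_j/\sum p_j^2$, where $p_j$ is the mass of $T_j$ and $\mu_j$ is the conditional arc probability in $T_j$. We compare it with its null limit $\mu(r)$. Along $1+\theta\varphi$, the derivative of the limit at $\theta=0$ is a positive multiple of
$$\sum_jw_j\int_{T_j}\varphi\,\bigl(g_r-2\mu(r)\bigr).\tag{6}$$

We need one more configuration, which is also used in Appendix 2.

**Lemma 2:** For $k\ge2$, let $y_0,\dots,y_k$ be the points with abscissas $0,2,3,\dots,k+1$ on the parabola of height $\sigma x(k+1-x)$. For small $\sigma>0$, the function $D$ has a unique maximizer $x^*$ on their convex hull. It lies in the interior of the edge $y_0y_k$, and $\|x^*-y_0\|<\|y_k-y_0\|/k$.

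**Proof:** At abscissas at least $2$ we have $D\le1/2+O(\sigma)$. The rest of the hull is the triangle with vertices $y_0$, $y_1$ and $(2,0)$, where only $y_0$ and $y_1$ can be nearest. Their bisector cuts this triangle into two convex cells. Comparing the vertices of the cells shows that the unique maximizer is the point where the bisector meets the base. Its abscissa is $1+O(\sigma^2)$. $\blacksquare$

**Theorem 4:**

(a) There are a planar set $\mathcal Y$, a segregation alternative and an association alternative such that the relative density misreads both alternatives for every $r\in[1,\infty)$.

(b) For every $r\in[1,\infty)$ there is a planar set $\mathcal Y$ for which the adjusted density misreads a segregation alternative and an association alternative.

**Proof:** (a) Let $\mathcal Y$ consist of $(0,10)$, $(0,0)$ and the points $(2+j/30,0)$ for $0\le j\le540$. Its Delaunay triangulation is the fan from $(0,10)$. The first triangle has $w_1=1/10$, and all others have $w_j=1/600$.

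On the first triangle $D\le\sqrt{29}<5.5$, while $D=6$ at the interior point $(7,6)$. So $S_{5.5}$ has positive area and avoids the first triangle. On $S_{5.5}$ we therefore have $w_jg_r\le36/10800$. The mean of $w_jg_r$ over the hull is
$$2\mu(r)\sum w_j^2\ge2\cdot\frac{37}{216}\cdot\frac1{100}=\frac{37}{10800}.$$
The drift is thus at most $-s/10800$ for all $r$. By (3), the two densities $1\pm\theta(\mathbf I_{S_{5.5}}-s)$, with one small $\theta>0$, are misread for all $r$.

(b) At a vertex of a triangle, $g_r=1/3+2V(1/r)$. This is less than $2\mu(r)$:

- For $r\le3/2$ it equals $1/3<37/108$.
- For $3/2\le r\le2$ it is at most $1/2<37/48$.
- For $r\ge2$, (5) gives $\Lambda=r^2-1>0$.

By continuity, $g_r<2\mu(r)$ near the vertices. Take the set in Lemma 2 with $k$ large. For $\epsilon$ near $\max D$, the set $S_\epsilon$ lies in the triangle that contains the hull edge $y_0y_k$, and $g_r<2\mu(r)$ on it. So (6) is negative for $\varphi=\mathbf I_{S_\epsilon}-s$. The densities $1\pm\theta\varphi$ are then misread for small $\theta$. $\blacksquare$

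## 5 Discussion and Conclusions

Geometry invariance is what makes the null distribution of the relative density tractable. Our results measure its cost when the interaction acts through distance. They do not affect the level of the test or its consistency against the alternatives of CPW. They concern the interpretation of a rejection.

In one triangle, weak distance effects are read correctly for all shapes exactly when $r\ge r_0$. This excludes the small and moderate values that are usually recommended. It also lowers the best Pitman efficacy against association by a factor of more than $84$. With several triangles, no choice of $r$ gives such a guarantee. All of these are worst-case statements over $\mathcal Y$. For a given $\mathcal Y$, the drift can be computed numerically before the test is applied.

Two questions remain open. First, we have not shown that safe factors give consistency against strong association, or that $r_0$ already suffices for strong segregation in the plane. Second, we do not know whether any geometry invariant statistic attains the exponential order in Theorem 3.

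## Appendix 1: Proof of Theorem 1(ii)

Let $r\ge r_0>3.8$ and $0<\epsilon<\max D$. Scale the triangle so that its longest side $y_1y_2$ is horizontal and has length $1$. Let $\eta$ be the altitude from $y_0$. Its foot splits the base into parts of lengths $a\le b$, with the part of length $a$ adjacent to $y_1$. All altitudes are at least $\eta$, so $\eta\le\ell_i\le1$.

Since $\int\Lambda=0$,
$$r^2\Delta(\epsilon)=\int_{A_\epsilon}\Lambda=-\int_{S_\epsilon}\Lambda .$$
Put $G(v)=1-(1-v^2)_+^2$. The set $A_\epsilon$ contains $\{t_i\ell_i\le\epsilon\}$, so (1) gives
$$\int_{A_\epsilon}r^2(1-r^2u_i)_+\ge\tfrac12\,\mathbf E\,G(r\epsilon/\ell_i).$$
Also $\sum(1-u_i)\le5/3$, because $\sum t_i=2$. By (5), $\Delta(\epsilon)>0$ whenever
$$Q:=\sum_i\mathbf E\,G(r\epsilon/\ell_i)>\tfrac{10}3\,h.\tag{7}$$

We next bound $h$. Reflect $T$ through the midpoint of $y_0y_1$ and through the midpoint of $y_0y_2$. These reflections carry $y_1$ and $y_2$, respectively, to $y_0$. The two images and $T$ have disjoint interiors and lie in the horizontal strip of height $\eta$ that contains $T$. Hence the area of $A_\epsilon$ is at most the area of the part of this strip within distance $\epsilon$ of $y_0$. With $\kappa=\eta/\epsilon$, this says
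$$h\le4\epsilon\int_0^1(1-\kappa^2v^2)_+^{1/2}\,dv\le4\epsilon.\tag{8}$$

**Case 1: $\kappa\ge2$.** Here $\epsilon/\ell_i\le1/2$ and $h\le\sum_i\mathbf E(\epsilon/\ell_i)^2$. For $0<v\le1/2$ we have $G(rv)\ge\min(1,r^2v^2)>\frac{10}3v^2$. So (7) holds.

**Case 2: $\kappa<2$ and $h\le0.86$.** The integral $\int_0^1(1-\kappa^2v^2)_+\,dv$ equals $1-\kappa^2/3$ for $\kappa\le1$ and is at most $2/3$ for $\kappa\ge1$. In both cases it is at most $1-\kappa^2/3.8^2$. By (8) and the Cauchy–Schwarz inequality,
$$(r^2\epsilon^2-\eta^2)^{1/2}\ge p,\qquad\text{where } p:=0.95\,h .$$

Let $\xi_i$ be the horizontal distance between $P_i$ and $y_i$. Then $\ell_i^2\le\xi_i^2+\eta^2$ and $r^2\epsilon^2\ge p^2+\eta^2$. Hence $r\epsilon/\ell_i\ge\min(1,p/\xi_i)$.

The densities of $\xi_0$, $\xi_1$ and $\xi_2$ are
$$\mathbf I_{[0,a]}+\mathbf I_{[0,b]},\qquad b^{-1}\mathbf I_{[a,1]},\qquad a^{-1}\mathbf I_{[b,1]}.$$
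Their sum has total mass $3$ and is at least $2$ throughout $[0,1]$. Since $G(p/\xi)$ is nonincreasing in $\xi$,
$$Q\ge2\int_0^1G(p/\xi)\,d\xi+G(p)=p\Bigl(\frac{16}3-2p-\frac{p^3}3\Bigr).$$
As $p\le0.817$, the bracket exceeds $3.51$. Finally $3.51\times0.95>10/3$, so (7) holds.

**Case 3: $h>0.86$.** By (8), $\epsilon>0.215$. We show directly that $\int_{S_\epsilon}\Lambda<0$.

On $S_\epsilon$ we have $t>\epsilon$, since $\|x-y_i\|\le t_i$. For such $t$ we have $r_0^2t^2>1/2$, so $r^2(1-r^2t^2)_+$ is nonincreasing in $r\ge r_0$. Also $\sum t_i^2\le1+t^2+(1-t)^2$, and $r_0^2(1-r_0^2/16)=11/8$. Thus (5) gives, on $S_\epsilon$,
$$\Lambda\le\Bigl(\tfrac{11}8+r_0^4\bigl(\tfrac1{16}-t^2\bigr)\Bigr)_+-\tfrac{11}8+2\bigl(\tfrac14-t\bigr)\bigl(\tfrac34-t\bigr).$$
Using $t\le2/3$, $r_0^4<210$ and $1/r_0<0.263$, we obtain three bounds:

- $\Lambda<0$ where $t>1/4$.
- $\Lambda\le-11/8$ where $t\ge0.263$.
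- $\Lambda\le213(1/16-t^2)$ where $\epsilon<t\le1/4$.

If $\epsilon\ge1/4$, the first bound finishes the proof. Otherwise put $\omega=1-4\epsilon\in(0,0.14)$. Then $1/16-\epsilon^2\le\omega/8$. Each $t_i^2$ is uniform, so
$$\int_{S_\epsilon}\Lambda_+\le3\cdot213\cdot\tfrac12(\omega/8)^2<0.7\,\omega.\tag{9}$$

It remains to bound the negative part. For $c\in\{a,b\}$, let $y_j$ be the base vertex adjacent to the part of length $c$. Consider the vertical band in $T$ at horizontal distances $v\in(\epsilon,c-\epsilon)$ from $y_j$. It lies in $S_\epsilon$ and has measure $(c-2\epsilon)_+$. So the two bands have total measure at least $\omega$. Moreover $b-2\epsilon\le s<0.14$, which gives $c<0.64$.

In such a band $t_0\ge1-v/c>\epsilon/c>0.263$. The coordinate of the other base vertex is at least $1-v>0.36$. On the vertical segment at distance $v$, the coordinate $t_j$ is uniform on $[v,v/c]$. So the fraction of this segment with $t<0.263$ is at most
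$$\frac{0.263/0.215-1}{1/0.64-1}<0.4 .$$
Thus $\Lambda\le-11/8$ on a subset of $S_\epsilon$ of measure at least $0.6\,\omega$. Together with (9), this gives $\int_{S_\epsilon}\Lambda\le(0.7-0.825)\,\omega<0$. $\blacksquare$

## Appendix 2: Proof of Theorem 2

We use the inequality of Lovász and Simonovits (1993), in the form stated as equation (2) of Fradelizi (2008). If $Z$ has a log-concave law, then for every point $y$, every $\epsilon>0$ and every $v\ge1$,
$$P(\|Z-y\|>v\epsilon)\le P(\|Z-y\|>\epsilon)^{(v+1)/2}.\tag{10}$$
It applies to uniform distributions on simplices and to their affine images.

We also use the second moments of a uniform probability vector $(\lambda_1,\dots,\lambda_k)$. For any vectors $z_1,\dots,z_k$,
$$\mathbf E\Bigl\|\sum\lambda_iz_i\Bigr\|^2=\frac{\sum\|z_i\|^2+\|\sum z_i\|^2}{k(k+1)}.\tag{11}$$

### Part (i)

As a function of the barycentric coordinates, $D$ makes sense even when the $y_i$ are affinely dependent. It changes uniformly little when they are perturbed, and $g_r$ does not change at all. So the hypothesis of Lemma 1(c) survives small perturbations. So does the inequality $\Delta(\epsilon)<0$, provided that $\{D=\epsilon\}$ is null. It therefore suffices to give affinely dependent examples.

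**The range $2\le r\le(2-\delta)d^2/\log d$.** Let $\gamma=\delta/20$, $k=\lceil\gamma d\rceil$ and $\epsilon=1$. Place all vertices on a line, as follows.

- Put $y_0$ at $L=(2-\delta/2)\,d^2/\log d$.
- Put $d-k$ vertices at $0,2,4,\dots,2(d-k-1)$.
- Put the remaining $k$ vertices at $-b$, chosen so that $y_1,\dots,y_d$ have mean position $\gamma d$. Then $0<b\le d/\gamma$.

By (1), a uniform point has position $\lambda_0L+t_0\xi$, where $\xi$ is the position of $P_0$. The variable $\xi$ has mean $\gamma d$, and it has variance $O(d)$ by (11). Chebyshev's inequality and (10) show that $0\le\xi\le2\gamma d$ except with probability $e^{-c\sqrt d}$, where $c=c(\delta)>0$.

The unit balls around the vertices cover $[0,2(d-k)-1]$. So when $0\le\xi\le2\gamma d$, membership in $S_1$ forces $\lambda_0L>(2-5\gamma)d$. Since $P(\lambda_0>v)\le e^{-dv}$,
$$s\le e^{-c\sqrt d}+d^{-(2-\delta/4)/(2-\delta/2)}=o(1/d).$$

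Let $q=(2-\delta)/(2-3\delta/4)<1$, and consider a point with $q<r\,t_0<1$. Its distance from $y_0$ exceeds $q(L-2d)/r\ge1$. Its position is at least $L/2-b>2d$, so it is also at distance more than $1$ from every other vertex. Hence it belongs to $S_1$. By (5),
$$\int_{S_1}\Lambda\ge\int_{q^d}^1(1-v)\,dv-ms=\tfrac12-o(1)>0 .$$
That is, $\Delta(1)<0$.

**The range $1\le r<2$.** Use the planar configuration of Lemma 2 with $k=d$. All vertices other than $y_0$ and $y_d$ lie strictly above the base. So $x^*$ has unique barycentric coordinates, namely $t_0=\tau<1/d$, $t_d=1-\tau$, and $t_i=1$ for the other $i$.

Write $\mu=\mu(r)=\mathbf E\min(1,r^dt^d)$ and $p(v)=P(rt\ge v)$, where $t=t(Z)$. By symmetry $V(v/r)=p(v)/m$. For $v\le1$ we have $v^dp(v)\le\mu$. Thus $p(1)\le\mu$ and $p(1-\tau)\le4\mu$. By (2),
$$g_r(x^*)\le(2/d)^d+\frac{1+4\mu}m+p(1).\tag{12}$$

The largest of $m$ uniform spacings has mean $m^{-1}\sum_{j\le m}1/j$. Jensen's inequality therefore gives $\mu(1)\ge(\mathbf Et)^d\ge0.55/m$ for large $d$.

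If $r\le m/d$, then $p(1)=0$ and $2\mu\ge1.1/m$. If $r>m/d$, then $p(1)\le\mu$ and
$$\mu\ge\mu(m/d)=(m/d)^d\mu(1)\ge1.1/m .$$
In both cases (12) gives $g_r(x^*)<2\mu$ for large $d$, and Lemma 1(c) applies.

### Part (ii)

Fix a simplex. For $0\le\epsilon<\max D$, put
$$h_i=P(\|Z-y_i\|\le\epsilon),\qquad c_i=P(\|Z-y_i\|>r\epsilon),\qquad \bar c=\frac1m\sum_ic_i .$$
Call $\epsilon$ *thin* if $\max_ih_i\le1/(100m)$, and *thick* otherwise. Every value smaller than a thin value is thin.

**Lemma 3:** Let $d$ and $r$ be as in Theorem 2(ii).

(a) If $\epsilon$ is thin, then $h\le0.01$ and $\bar c\le1-3h$.

(b) If $\epsilon$ is thick, then either $\bar c=0$, or else $\bar c\le s/100$ and $s\ge d^{-5}$.

If instead $d\ge2$ is arbitrary and $r\ge Cd^2$ for a suitable absolute constant $C$, then (a) holds and $\bar c=0$ for every thick $\epsilon$.

**Proof:** (a) We have $h\le\sum h_i\le0.01$. Since $r\ge8m$, (10) gives $c_i\le(1-h_i)^{4m}\le1-3mh_i$. Averaging over $i$ proves the claim.

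(b) Choose $j$ with $h_j>1/(100m)$. By (10),
$$P(\|Z-y_j\|>v\epsilon)\le e^{-v/(200m)}\qquad(v\ge1).\tag{13}$$
Hence $\mathbf E\|Z-y_j\|^2=O(m^2\epsilon^2)$.

Call $y_i$ *far* if $\|y_i-y_j\|>r\epsilon/2$. By (11), the number of far vertices is $O(m^4/r^2)$, with an absolute constant. If no vertex is far, the diameter of $T$ is at most $r\epsilon$, so $\bar c=0$. This is always the case when $r\ge Cd^2$.

Now suppose that $r\ge(2+\delta)d^2/\log d$ and that some vertex is far. There are $O(\log^2d)$ far vertices. By (13), every other vertex has $c_i\le e^{-r/(400m)}\le d^{-7}$.

For any $i$, the segment $y_iP_i$ meets each of the $m$ balls of radius $\epsilon$ in a length of at most $2\epsilon$. Given $P_i$, the values of $\lambda_i$ for which $Z\in A_\epsilon$ thus have total length at most $2m\epsilon/\ell_i$. The density $d(1-\lambda)^{d-1}$ of $\lambda_i$ is decreasing, so
$$P(Z\in S_\epsilon\mid P_i)\ge(1-2m\epsilon/\ell_i)_+^d .$$
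Consequently, for every $R>2m$,
$$s\ge P(\ell_i>R\epsilon)\,(1-2m/R)^d.\tag{14}$$

First take $R=r$. Since $P(\ell_i>r\epsilon)\ge c_i$, (14) gives $c_i\le s\,d^{1-\delta/4}$ for every $i$.

Next take $R=r/4$ and a far vertex $y_i$. By (13),
$$P(\ell_i>r\epsilon/4)\ge P(\|Z-y_j\|\le r\epsilon/4)\ge\tfrac12 .$$
So (14) gives $s\ge\frac12(1-8m/r)^d\ge d^{-5}$. Combining these bounds,
$$\bar c\le O(\log^2d)\,s\,d^{-\delta/4}+d^{-7}\le s/100.\qquad\blacksquare$$

For sets $E,F\subset T$, let $M(E,F)$ be $r^d$ times the measure of the pairs $(x,z)\in E\times F$ with $z\notin N^r(x)$. Take $0\le\epsilon\le\epsilon'<\max D$ with $\epsilon'>0$. Write $S=S_\epsilon$, and use primes for the quantities belonging to $\epsilon'$. We claim that
$$M(S,S')+M(S',S)<m\,s\,s'.\tag{15}$$

**The claim implies the theorem.** Up to a null set, $S_0=T$. So (15) with $\epsilon=0$ says that $\Delta(\epsilon')>0$, and $r$ is safe.

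A segregation alternative can be written as $f=\int\mathbf I_{S_\epsilon}\,\pi(d\epsilon)$. Here $\pi$ is a finite positive measure on $[0,\max D)$ that is not concentrated at $0$, and $\int|S_\epsilon|\,\pi(d\epsilon)=1$. For $\epsilon=\epsilon'=0$ the two sides of (15) are equal. Integrating over $\pi\times\pi$ therefore gives $r^d(1-\mu_f(r))<m/2$. This is the inequality $\mu_f(r)>\mu(r)$.

**Proof of the claim.** Fix $z$ and $i$. Dilation by $r$ about $y_i$ maps $\{x\in S:r\,t_i(x)<t_i(z)\}$ into
$$\{x\in T:\ t_i(x)<t_i(z),\ \|x-y_i\|>r\epsilon\}.$$
By (1), the conditional probability of $\|Z-y_i\|>r\epsilon$ given $t_i$ is nondecreasing in $t_i$. So this set has measure at most $c_i\,u_i(z)$. By (4), the left side of (15) is at most
$$I:=\int_{S'}\sum_ic_iu_i+\int_S\sum_ic_i'u_i .$$
Since $u_i$ is uniform, $\int_Su_i\le s(1+h)/2$, and likewise for $S'$. Lemma 3 gives $\bar c\le s$ in all cases. There are three possibilities for $\epsilon'$.

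*Case 1: $\epsilon'$ is thin.* Then $\epsilon$ is thin too. We have $\bar c\le1-3h\le s(1-2h)$, and similarly for $\bar c'$. Since $h'>0$,
$$I\le\frac{m\,ss'}2\Bigl[(1-2h)(1+h')+(1-2h')(1+h)\Bigr]<m\,ss'.$$

*Case 2: $\epsilon'$ is thick and $\bar c'=0$.* Then $I\le m\,\bar c\,s'(1+h')/2<m\,ss'$.

*Case 3: $\epsilon'$ is thick, $\bar c'\le s'/100$ and $s'\ge d^{-5}$.* This case arises only when $d$ is large. The second term of $I$ is at most $0.01\,m\,ss'$. If $\epsilon$ is thick, so is the first.

Suppose that $\epsilon$ is thin. Write $\lambda_i=E_i/\sum_kE_k$ with independent standard exponential variables $E_i$. Except with probability exponentially small in $d$, we have $\sum E_k\le2m$ and at least $m/3$ of the $E_i$ exceed $1$. For those indices $u_i\le(1-1/(2m))^d\le0.7$, so that $\sum u_i\le0.9\,m$. Since $s'\ge d^{-5}$ and $s\ge0.99$, the first term of $I$ is at most $0.91\,m\,s'\le0.92\,m\,ss'$. Hence $I<m\,ss'$.

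This proves (15) and completes the proof of Theorem 2. $\blacksquare$
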